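# A sharp logarithmic loss in the stability of a cubically convergent method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy, Hilout and Piétrus proved that the second-order Taylor method for $y\in f(x)+G(x)$ has a cubically convergent sequence for every small $y$, with uniform constants, when $\nabla^2f$ is Lipschitz and $(f+G)^{-1}$ is pseudo-Lipschitz. We determine how regularly, in the mean and in the worst case, these sequences can be made to depend on $y$. We construct a generalized equation in the plane whose solution map is Lipschitz and compact-valued, but for which every measurable choice of solutions changes on average by at least $c\,t\log(1/t)$ when $y$ is shifted by a small amount $t$. In particular, no choice has bounded variation. Conversely, under the same hypotheses and for a finite-dimensional parameter $y$, the iterates can always be chosen so that they converge cubically and change on average by $O(t\log(1/t))$.

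**Key words.** Set-valued mapping, generalized equation, cubic convergence, pseudo-Lipschitzness, selection, lower bound.

**AMS subject classification.** 49J53, 47H04, 54C65, 65K10

## 1 Introduction

Systems of equations and inequalities, complementarity problems and first-order optimality conditions can all be written as a generalized equation

$$0\in f(x)+G(x). \tag{1}$$

Since the data are seldom exact, one also needs to know how a numerical method behaves on the perturbed equation

$$y\in f(x)+G(x). \tag{2}$$

In this paper $X$ and $Y$ are Banach spaces, $f:X\to Y$ is twice Fréchet differentiable, and $G:X\rightrightarrows Y$ has closed graph. We write $B_r(x)$ for a closed ball and $e(E,E')=\sup_{x\in E}\operatorname{dist}(x,E')$ for the excess. A map $S:Y\rightrightarrows X$ with $x^*\in S(0)$ is *pseudo-Lipschitz* at $(0,x^*)$ if there are $r,s,M>0$ such that

$$e\big(S(y)\cap B_r(x^*),S(y')\big)\le M\|y-y'\|\qquad\text{for all }y,y'\in B_s(0). \tag{3}$$

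Put $A(x,u)=f(u)+\nabla f(u)(x-u)+\frac12\nabla^2f(u)(x-u)^2$. Following Dontchev's analysis of Newton's method [6], Geoffroy, Hilout and Piétrus [11] studied the iteration

$$y\in A(x_{k+1},x_k)+G(x_{k+1}) \tag{4}$$

under the following hypothesis.

**(H)** The point $x^*$ solves (1), $\nabla^2f$ is Lipschitz near $x^*$ with constant $L>0$, and $(f+G)^{-1}$ is pseudo-Lipschitz at $(0,x^*)$.

Their Theorem 3.1 gives, for every small $y$ and every $x_0$ near $x^*$, a sequence satisfying (4) which converges to a solution $x$ of (2), with

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^3. \tag{5}$$

Neither $\gamma$ nor the attraction region depends on $y$.

Under (H) the sequence need not be unique. An implementation has to choose one, and it thereby defines functions $x_k(y)$ and $x(y)$. We ask whether the theorem can be improved so that these functions are themselves stable.

Continuity is too much to ask. The classical example $re^{i\vartheta}\mapsto\{\pm re^{i\vartheta/2}\}$ is Lipschitz and has no continuous selection around the origin. That obstruction is mild, however, since it is enough to allow a jump along one ray. It is therefore natural to measure stability in the mean. For a cube $Q\subset\mathbb R^m$, always with sides parallel to the axes, and a measurable map $x:Q\to X$, set

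$$\mu_Q(x,t)=\frac1{|Q|}\sum_{i=1}^m\int_{Q\cap(Q-te_i)}\|x(y+te_i)-x(y)\|\,dy,$$

where $|\cdot|$ is Lebesgue measure and $(e_i)$ is the canonical basis. Maps of bounded variation satisfy $\mu_Q(x,t)=O(t)$. We prove that under (H), with $Y=\mathbb R^m$, the rate

$$t\log(1/t)$$

can always be achieved, and that it cannot be improved even when $X=Y=\mathbb R^2$.

The dependence of iterates on a parameter has been studied mainly for Newton's method. Under strong regularity the whole sequence is a Lipschitz function of the parameter [9]. Strong regularity follows from pseudo-Lipschitzness for variational inequalities over polyhedral sets [8], which include the Karush-Kuhn-Tucker systems of [11], and over $C^2$-cone reducible sets [14]. Under pseudo-Lipschitzness alone, it is the *set* of convergent sequences that is known to be stable [2]. Cubic convergence has also been obtained with linearized subproblems [17].

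As for selections, a pseudo-Lipschitz map with closed convex values has a continuous local selection [7]. For compact-valued maps of one real variable, Lipschitz continuity and bounded variation pass to a suitable selection [12, 5]. To our knowledge, the optimal mean rate for several variables and nonconvex values was not known.

Several ideas in the proofs come from elsewhere. The logarithm is akin to the logarithmic average stretch of spanning trees of a grid [1], and our upper bound uses hierarchical partitions as in [1, 3]. The closest precedent we know for the example is Schioppa's construction of unrectifiable normal currents from iterated branched covers [18]. There the Euclidean Lipschitz constant is controlled by taking square-summable slopes, the first $k$ of which add up to only $o(\sqrt k)$. A full logarithm requires a fixed contribution per scale. We obtain it by a piecewise affine refinement, as in convex integration [15], scaled by the log-determinant barrier of the unit ball of matrices [16]. The basic pattern is a bounded three-valued vector field with negative divergence, modelled on the flows that express non-amenability [4].

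Section 2 contains the example and its consequences for the method (4). Section 3 proves the matching upper bound.

## 2 A logarithmic lower bound

In this section $X=Y=\mathbb R^2$ with the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We fix $\varepsilon=1/100$ and $N=10^{12}$; no constant is optimized. We shall construct a Lipschitz set-valued map together with bounded vector fields on its graph. These fields have very negative divergence along the sheets of the graph, and a selection must make up for this by jumping.

Let $\Delta$ be the closed rhombus spanned by $2\sqrt3N(1,0)$ and $2\sqrt3N(\frac12,\frac{\sqrt3}2)$. Its diameter is $6N$, and opposite sides are at distance $3N$. Divide it into $2N^2$ equilateral triangles of inradius $1$, called *tiles*. The medians cut each tile into six *facets*. A facet is *outer* if it has a side on $\partial\Delta$. The outer facets occupy a fraction $2/(3N)$ of $\Delta$. For $z\in\Delta$, let $\delta(z)\le1$ be the distance from $z$ to the union of the boundaries of the facets.

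**Lemma 2.1** *On each tile there are continuous maps $w_1,w_2,w_3$ with values in $\mathbb R^2$, affine on each facet, with the following properties.*

(a) *The set $\{w_1(z),w_2(z),w_3(z)\}$ is the same for all tiles containing $z$, and it is $\{0\}$ for $z\in\partial\Delta$.*

(b) *$\|w_j\|\le4$ and $\|\nabla w_j\|_F\le4$.*

(c) *$\operatorname{div}w_j\le2$ on the outer facets, and $\operatorname{div}w_j=-1$ on all others.*

(d) *For $j\ne l$ and $z$ in a tile $T$, the first coordinates of $w_j(z)$ and $w_l(z)$ differ by at least $3\operatorname{dist}(z,\partial T)\ge3\delta(z)$.*

**Proof.** Let $o$ be the center of $T$ and $n_1,n_2,n_3$ its outward unit normals. The midpoints of its sides are $m_i=o+n_i$. Let $w_j$ vanish at the vertices of $T$, and put

$$w_j(o)=4n_j,\qquad w_j(m_j)=3n_j,\qquad w_j(m_i)=-3n_i\quad(i\neq j),$$

with the exception that $w_j(m_i)=0$ for all $j$ if $m_i\in\partial\Delta$. Interpolate affinely on the facets.

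Along a side common to two tiles, the set in (a) is $\{\pm3\chi(z)n_i\}$, where $\chi$ is the tent function of that side. This does not depend on the orientation of $n_i$, and (a) follows.

On a facet with vertex $m_i$, the derivative of $w_j$ in the direction $n_i$ is $w_j(m_i)-w_j(o)$. The derivative in the perpendicular direction is parallel to $n_i$. Hence

$$\operatorname{div}w_j=\langle w_j(m_i)-4n_j,n_i\rangle .$$

As $\langle n_i,n_j\rangle=-\frac12$ for $i\ne j$, this gives (c). The squared norms of the two derivatives are $16$ and $0$ on an outer facet, and at most $13$ and $3$ on any other. This gives (b).

The first coordinates $\alpha_i$ of the normals are $\frac{\sqrt3}2,0,-\frac{\sqrt3}2$ in some order. Suppose that $\alpha_j>\alpha_l$, so that $\alpha_j\ge0\ge\alpha_l$. The first coordinate of $w_j-w_l$ is at least $2\sqrt3$ at $o$. At each midpoint it equals $6\alpha_j$, $-6\alpha_l$ or $0$, so it is nonnegative on $\partial T$. Since $\operatorname{dist}(\cdot,\partial T)$ is affine on each facet and equals $1$ at $o$, (d) follows. □

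We regard each $w_j$ as a function on $\Delta$, using at a point common to several tiles the first of them in a fixed numbering.

For each $2\times2$ matrix $J$ with $\|J\|<1$, fix a singular value decomposition $J=U\Sigma V^T$ with the diagonal of $\Sigma$ in nondecreasing order. Take $U=V=I$ if $J=0$. Define

$$D=(I-\Sigma^2)^{1/2}=\operatorname{diag}(d_1,d_2),\qquad \|y\|_J=\|DV^Ty\|,\qquad \beta(J)=-\tfrac12\log\det(I-J^TJ).$$

Thus $1\ge d_1\ge d_2>0$, $\|y\|_J^2=\|y\|^2-\|Jy\|^2$ and $\beta(J)\ge0$.

**Lemma 2.2** *If $\|E\|_F\le4\varepsilon$ and $J'=J+UDEDV^T$, then $\|J'\|<1$ and*

$$\tfrac12\|y\|_J\le\|y\|_{J'}\le2\|y\|_J,\qquad \beta(J')\le\beta(J)+\operatorname{tr}(\Sigma E)+\varepsilon/2 .$$

**Proof.** Since $D$ and $\Sigma$ commute,

$$I-J'^TJ'=VD(I-Z)DV^T,\qquad Z=\Sigma E+E^T\Sigma+E^TD^2E .$$

The matrix $Z$ is symmetric and $\|Z\|_F\le9\varepsilon$. This proves that $\|J'\|<1$ and gives the comparison of norms. As $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$,

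$$\beta(J')-\beta(J)\le\tfrac12\big(\operatorname{tr}Z+\|Z\|_F^2\big)\le\operatorname{tr}(\Sigma E)+\tfrac12(16+81)\varepsilon^2 ,$$

and the last term is less than $\varepsilon/2$. □

We now carry out the construction. A *cell of generation $k$* is an open parallelogram $C$ equipped with a word of length $k$ in the letters $1,2,3$ and two affine maps $\ell_C,\phi_C:\mathbb R^2\to\mathbb R^2$. We require that $J=\nabla\ell_C$ have norm less than $1$, and that $C=\theta_C^{-1}(\operatorname{int}\Delta)$, where

$$\theta_C(y)=(DV^Ty-p_C)/\lambda_C,\qquad p_C\in\mathbb R^2,\quad\lambda_C>0 .$$

Here and below, $U,\Sigma,V,D$ are the matrices associated with $J$. For $y\in C$ and $j=1,2,3$, put

$$u_{C,j}(y)=\varepsilon\lambda_C\,UD\,w_j(\theta_Cy),\qquad v_{C,j}(y)=\varepsilon\lambda_C\,V(I+\Sigma)^{-1}D\,w_j(\theta_Cy). \tag{6}$$

Both vectors have norm at most $4a_C$, where $a_C=\varepsilon\lambda_Cd_1$.

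The cells of generation $0$ are the interiors of the lattice translates of $\Delta$ that tile the plane, with $\ell_C=\phi_C=0$ and $\lambda_C=1$. The dilates of this tiling by the factors $2^i$, $i\in\mathbb Z$, are nested. For a bounded open set $O$, call *Whitney rhombi of $O$* the maximal rhombi $R$ of these tilings such that $\operatorname{diam}R\le\operatorname{dist}(R,\mathbb R^2\setminus O)$. They cover $O$, have disjoint interiors, and by maximality satisfy

$$\operatorname{diam}R\le\operatorname{dist}(z,\partial O)\le4\operatorname{diam}R\qquad(z\in R). \tag{7}$$

Let $C$ be a cell, $\tau$ a facet and $j$ a letter. Let $\ell'$ and $\phi'$ be the affine maps that agree with $\ell_C+u_{C,j}$ and $\phi_C+v_{C,j}$ on $\theta_C^{-1}(\operatorname{int}\tau)$. With $E=\varepsilon\nabla w_j|_\tau$, we have

$$J':=\nabla\ell'=J+UDEDV^T,\qquad \nabla\phi'=\nabla\phi_C+V(I+\Sigma)^{-1}DEDV^T. \tag{8}$$

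By Lemma 2.2, $\|J'\|<1$. Let $D',V'$ be associated with $J'$. Take the Whitney rhombi of $D'V'^T\theta_C^{-1}(\operatorname{int}\tau)$ and pull their interiors back by $D'V'^T$. Equip the resulting parallelograms with $\ell'$, $\phi'$ and the word of $C$ followed by $j$. As $\tau$ and $j$ vary, these are the *children* of $C$. By induction, the cells with any given word are pairwise disjoint and cover almost all of the plane.

Let $y$ belong to a child $C'$ of $C$. Its distance to the boundary of $\theta_C^{-1}(\tau)$ in the norm $\|\cdot\|_J$ is $\lambda_C\delta(\theta_Cy)$. Hence (7) and Lemma 2.2 give

$$\frac{\lambda_C\,\delta(\theta_Cy)}{48N}\le\lambda_{C'}\le\frac{\lambda_C\,\delta(\theta_Cy)}{3N},\qquad a_{C'}\le\frac{a_C\,\delta(\theta_Cy)}{N}. \tag{9}$$

For $\omega\in\{1,2,3\}^{\mathbb N}$ and $y\in\mathbb R^2$, let $C_i$ be the cell with word $\omega_1\cdots\omega_i$ that contains $y$, as long as there is one. Define

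$$g_\omega(y)=\sum_{i\ge0}u_{C_i,\omega_{i+1}}(y),\qquad h^k_\omega(y)=\sum_{0\le i<k}v_{C_i,\omega_{i+1}}(y), \tag{10}$$

where missing terms are zero. If $C_k$ exists, the first $k$ terms of $g_\omega(y)$ add up to $\ell_{C_k}(y)$, and $h^k_\omega(y)=\phi_{C_k}(y)$. By (9), the terms of index $i$ have norm at most $4\varepsilon N^{-i}$. So both sums are bounded by $1$, Borel in $y$, and continuous in $\omega$ uniformly in $y$.

**Lemma 2.3** *Let $k\ge1$, $y,y'\in\mathbb R^2$ and $\omega,\omega'\in\{1,2,3\}^{\mathbb N}$.*

(a) *$\|h^k_\omega(y)-h^k_{\omega'}(y)\|\le2\|g_\omega(y)-g_{\omega'}(y)\|$.*

(b) *There is $\tilde\omega$ such that*

$$\|g_{\tilde\omega}(y')-g_\omega(y)\|\le\|y'-y\|,\qquad\|h^k_{\tilde\omega}(y')-h^k_\omega(y)\|\le k\|y'-y\|.$$

*If $y$ and $y'$ lie in one cell with word $\omega_1\cdots\omega_k$, then $\tilde\omega$ can be chosen to begin with this word.*

**Proof.** (a) Suppose that the sequences first differ at $j=\omega_{i+1}\ne\omega'_{i+1}=l$. If $y$ lies in no cell with word $\omega_1\cdots\omega_i$, both sides vanish. Otherwise let $C$ be that cell, and put $\delta=\delta(\theta_Cy)$ and $\Gamma=\|u_{C,j}(y)-u_{C,l}(y)\|$. Lemma 2.1(d) gives $\Gamma\ge3a_C\delta$.

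By (9), in each of the sums (10) the terms of index greater than $i$ have total norm at most $5a_C\delta/N\le a_C\delta/2$. Therefore

$$\|g_\omega(y)-g_{\omega'}(y)\|\ge\Gamma-a_C\delta\ge\tfrac23\Gamma\ge2a_C\delta . \tag{11}$$

By (6), $\|v_{C,j}(y)-v_{C,l}(y)\|\le\Gamma$. So the left side of (a) is at most $\Gamma+a_C\delta\le\frac43\Gamma$, which proves (a).

(b) Give $\mathbb R^2\times\mathbb R^2$ the norm $\max\{\|x\|,\|x'\|/k\}$. Call a set-valued map *nonexpansive* if it is $1$-Lipschitz for the associated Hausdorff distance. For this proof, replace $v_{C,j}$ by $0$ in all generations $\ge k$. This changes neither the parallelograms nor the sums (10). By (8), every $\hat\ell_C=(\ell_C,\phi_C)$ is then nonexpansive.

For $y\in C$, let $W_C(y)$ be the set of pairs $(g_\omega(y),h^k_\omega(y))$, where $\omega$ ranges over the sequences beginning with the word of $C$. On $\partial C$ put $W_C=\{\hat\ell_C\}$. We claim that $W_C$ is nonexpansive on $\overline C$. By uniform convergence, it suffices to prove this when the construction is stopped at a generation $n\ge k$, so that terms of index $\ge n$ are omitted. We use downward induction on the generation. In generation $n$ we have $W_C=\{\hat\ell_C\}$.

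For the induction step, fix $\tau$ and $j$. On the closed triangle $\theta_C^{-1}(\tau)$, define $W_{\tau,j}$ to be $W_{C'}$ on each corresponding child $C'$, and $\{(\ell',\phi')\}$ elsewhere. Given two points not in the same child, cut the segment between them where it leaves the children containing its endpoints, if there are any. At the cut points the value is $\{(\ell',\phi')\}$. The induction hypothesis and the triangle inequality then show that $W_{\tau,j}$ is nonexpansive.

By Lemma 2.1(a), $W_C=W_{\tau,1}\cup W_{\tau,2}\cup W_{\tau,3}$ on the whole closed triangle, boundary included. Every segment in $\overline C$ splits into finitely many segments, each in one such triangle. This proves the claim.

The maps of generation $0$ equal $\{0\}$ on the boundaries of their cells, so they glue to a nonexpansive map on the plane. All the values are compact, so distances are attained. This gives the first assertion of (b), and the claim for generation $k$ gives the second. □

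Call a point $y$ *$(k,t)$-good* if, for every word of length $k$, the ball $B_t(y)$ lies in a cell $C$ with that word and $\operatorname{div}\phi_C\le-\varepsilon k/4$.

**Lemma 2.4** *There is a constant $H>1$ such that, for all $k\ge1$ and $t>0$, the points that are not $(k,t)$-good occupy at most a fraction $2^{-k}+H^k\sqrt t$ of each cell of generation $0$.*

**Proof.** Since $(I+\Sigma)^{-1}D^2=I-\Sigma$, relation (8) gives $\operatorname{div}\phi'=\operatorname{div}\phi_C+\operatorname{tr}((I-\Sigma)E)$. Adding the last inequality of Lemma 2.2, we obtain

$$\operatorname{div}\phi'+\beta(J')\le\operatorname{div}\phi_C+\beta(J)+\varepsilon\operatorname{div}w_j+\varepsilon/2 .$$

For a cell $C$ of generation $k$, let $\nu(C)$ be the number of outer facets among the $k$ facets used to produce it. Lemma 2.1(c) and $\beta\ge0$ yield

$$\operatorname{div}\phi_C\le-\varepsilon k/2+3\varepsilon\nu(C). \tag{12}$$

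Fix a cell of generation $0$, and let $\sum_{(k)}$ denote summation over its descendants of generation $k$. For each of the three letters, the children of a cell cover it up to a null set, and outer facets account for a fraction $2/(3N)$ of the area. Hence

$$\sum\nolimits_{(k)}|C|\,N^{\nu(C)}\le\big(3(1+\tfrac23)\big)^k|\Delta|=5^k|\Delta| .$$

As $N^{k/12}=10^k$, the cells with $\nu(C)>k/12$ have total area at most $2^{-k}|\Delta|$. By (12), all the others satisfy $\operatorname{div}\phi_C\le-\varepsilon k/4$.

Next put $H=3\sqrt{48N}\,|\Delta|^{-1}\int_\Delta\delta(z)^{-1/2}dz$, which is finite. By the first inequality in (9), the children $C'$ of any cell $C$ satisfy $\sum|C'|\lambda_{C'}^{-1/2}\le H|C|\lambda_C^{-1/2}$. Therefore

$$\sum\nolimits_{(k)}|C|\,\lambda_C^{-1/2}\le H^k|\Delta| .$$

If $y\in C$ and $B_t(y)\not\subset C$, then $\theta_Cy$ is within $t/\lambda_C$ of $\partial\Delta$. Such points occupy at most a fraction $\min\{1,t/\lambda_C\}\le(t/\lambda_C)^{1/2}$ of $C$. Their total area over generation $k$ is thus at most $H^k\sqrt t\,|\Delta|$. Almost every point lies in a cell of each word, so the lemma follows. □

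**Proposition 2.1** *The map $S(y)=\{g_\omega(y):\omega\in\{1,2,3\}^{\mathbb N}\}$ has nonempty compact values, $S(0)=\{0\}$, and $e(S(y),S(y'))\le\|y-y'\|$ for all $y,y'\in\mathbb R^2$. Moreover:*

(i) *There is an absolute constant $c_0>0$, and for each square $Q$ a number $t_Q>0$, such that*

$$\mu_Q(x,t)\ge c_0\,t\log(1/t)$$

*whenever $0<t\le t_Q$ and $x:Q\to\mathbb R^2$ is measurable with $\operatorname{dist}(x(y),S(y))\le t$ on $Q$.*

(ii) *$S$ has no continuous selection on any nonempty open set.*

**Proof.** Compactness follows from continuity in $\omega$, and the Lipschitz estimate from Lemma 2.3(b). The origin lies in no cell, so $S(0)=\{0\}$.

(i) Let $k=\lfloor\log(1/t)/(4\log H)\rfloor$, with $t$ so small that $k\ge1$. Let $\mathcal B$ be the set of points of $Q$ that are not $(k,t)$-good. Since $H^k\sqrt t\le t^{1/4}$, Lemma 2.4 shows that $|\mathcal B|\to0$ as $t\to0$.

By uniform continuity in $\omega$, there is a measurable map $y\mapsto\omega(y)$, with finitely many values, such that $\|x(y)-g_{\omega(y)}(y)\|\le2t$. Put $\psi(y)=h^k_{\omega(y)}(y)$.

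Let $Q'=Q\cap(Q-te_1)\cap(Q-te_2)$. For $y\in Q'$ and $y'=y+te_i$, let $\tilde\omega$ be given by Lemma 2.3(b) for $\omega=\omega(y)$. By Lemma 2.3(a),

$$\|\psi(y')-h^k_{\tilde\omega}(y')\|\le2\|g_{\omega(y')}(y')-g_{\tilde\omega}(y')\|\le2\|x(y')-x(y)\|+10t .$$

The vector $h^k_{\tilde\omega}(y')-\psi(y)$ always has norm at most $kt$. If $y\notin\mathcal B$, we can choose $\tilde\omega$ so that it equals $t\,\nabla\phi_C\,e_i$, where $C$ is the cell of generation $k$ determined by $y$ and $\omega(y)$. This cell is the same for $i=1$ and $i=2$. Consequently,

$$\sum_{i=1}^2\langle\psi(y+te_i)-\psi(y),e_i\rangle\le2\sum_{i=1}^2\|x(y+te_i)-x(y)\|+20t-\frac{\varepsilon kt}4+3kt\,\mathbf 1_{\mathcal B}(y).$$

Integrate over $Q'$. On the left, everything cancels except for integrals over four strips of width $t$. Since $\|\psi\|\le1$, the result is at least $-4t|Q|^{1/2}$. Thus

$$\frac{2|Q|\,\mu_Q(x,t)}t\ge k\Big(\frac\varepsilon4|Q'|-3|\mathcal B|\Big)-20|Q|-4|Q|^{1/2}.$$

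The right side does not depend on $x$, and it equals $(\varepsilon/4-o(1))k|Q|$ as $t\to0$. This proves (i) with $c_0=\varepsilon/(40\log H)$.

(ii) Suppose that $x$ is a continuous selection on a nonempty open set $O$. Put $\psi_k(y)=h^k_\omega(y)$ for any $\omega$ with $g_\omega(y)=x(y)$. By Lemma 2.3 this is well defined, and

$$\|\psi_k(y')-\psi_k(y)\|\le2\|x(y')-x(y)\|+(k+2)\|y'-y\|,$$

so $\psi_k$ is continuous.

Choose $y_0\in O$ lying in a cell of every word, and write $x(y_0)=g_\omega(y_0)$. By (9) and Lemma 2.2, the corresponding cells $C_k$ have diameter at most $6N(2/(3N))^k$. So $C=C_k\subset O$ for some $k\ge1$.

Let $y\in C$. If $\omega'$ begins with the word of $C$, then $\|g_{\omega'}(y)-\ell_C(y)\|\le5a_C$. If it does not, (11) and (9) give $\|g_{\omega'}(y)-g_\omega(y)\|\ge2Na_C$, whence $\|g_{\omega'}(y)-\ell_C(y)\|\ge(2N-5)a_C$. As $C$ is connected, $x(y)$ is of the first kind throughout $C$.

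Hence $\psi_{k+1}(y)-\psi_k(y)$ is always one of the vectors $v_{C,j}(y)$. By (6), there is a continuous map $w$ on $\operatorname{int}\Delta$ with $w(z)\in\{w_1(z),w_2(z),w_3(z)\}$. By Lemma 2.1(d), it agrees with a single $w_j$ inside each tile. It is therefore a continuous piecewise affine field with zero boundary values, and its divergence has mean zero. But by Lemma 2.1(c) this mean is at most $-1+2/N$, a contradiction. □

We can now state what the example implies for the method (4).

**Theorem 2.1** *Let $f:\mathbb R^2\to\mathbb R^2$ have a Lipschitz second derivative. There is a map $G:\mathbb R^2\rightrightarrows\mathbb R^2$ with closed graph such that $x^*=0$ is the only solution of (1), hypothesis (H) holds, and the following is true. Let $Q$ be any square, and let $x(y)$ be a solution of (2) for each $y\in Q$.*

1. *If $x$ is measurable, then $\mu_Q(x,t)\ge c_0\,t\log(1/t)$ for $0<t\le t_Q$. In particular, $x$ is not of bounded variation.*

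2. *Suppose that measurable maps $x_k:Q\to\mathbb R^2$ satisfy (5) at every $y\in Q$, with $\gamma>0$ and $\sqrt\gamma\,\|x_0(y)-x(y)\|\le q$ for some $q\in(0,1)$. Then $\mu_Q(x_k,t)\ge c_0\,t\log(1/t)$ for $q^{3^k}/\sqrt\gamma\le t\le t_Q$, and*

$$\liminf_{k\to\infty}\ 3^{-k}\sup_{t>0}\frac{\mu_Q(x_k,t)}t\ge c_0\log(1/q).$$

3. *$Q$ is not a countable union of locally closed sets on each of which the restriction of $x$ is continuous.*

**Proof.** Put $G(x)=S^{-1}(x)-f(x)$. Its graph is closed and $(f+G)^{-1}=S$, so (H) holds and $0$ is the only solution of (1). Assertion 1 is Proposition 2.1(i).

For assertion 2, induction in (5) gives $\|x_k(y)-x(y)\|\le q^{3^k}/\sqrt\gamma$, so Proposition 2.1(i) applies to $x_k$. The last inequality follows on taking $t=q^{3^k}/\sqrt\gamma$.

A locally closed set is a countable union of closed sets. If assertion 3 failed, Baire's theorem would make $x$ continuous on some disc, contrary to Proposition 2.1(ii). □

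The proof does not use how the iterates are produced, so it covers inexact steps and methods with memory. The bounds on $\mu_Q$ also hold in expectation for jointly measurable randomized rules, since $t_Q$ does not depend on the rule. When $f$ is a polynomial of degree at most two, the first iterate of (4) already solves (2). Assertion 3 then says that a single exact step cannot be described by countably many continuous formulas on locally closed sets.

The map $G$ can even be a small Lipschitz perturbation. Take $f(x)=x$ and $0<\eta<1$, and let $G(x)$ be the set of fixed points of $v\mapsto-\eta S(x+v)$. By Lim's lemma [13], the Hausdorff distance between the fixed point sets of two $\eta$-contractions with nonempty closed values is at most $(1-\eta)^{-1}$ times the uniform distance between the maps. So $G$ is Lipschitz with constant $\eta/(1-\eta)$. Yet $(f+G)^{-1}(y)=y+\eta S(y)$, and the logarithmic lower bound persists.

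Among Lipschitz maps with compact values, the dimensions in Proposition 2.1 are the smallest possible. For one real parameter there is a Lipschitz selection [12], and for subsets of $\mathbb R$ the maximum is one.

## 3 Cubic convergence with optimal stability

We now show that nothing worse can happen. In this section $X$ is any Banach space and $Y=\mathbb R^m$ has the maximum norm.

Let $Q=[-b,b)^m$. Its half-open dyadic subcubes of level $j\ge0$ have side $r_j=2^{1-j}b$. For $y\ne y'$ in $Q$, let $\rho(y,y')$ be the side of the smallest dyadic subcube containing both, and put $\rho(y,y)=0$. Then $\rho$ is a metric and $\|y-y'\|\le\rho(y,y')\le2b$. A map that is Lipschitz for $\rho$ is a uniform limit of step functions, hence measurable.

**Lemma 3.1** *Let $K>0$ and $B\subset X$. Let $T:Q\rightrightarrows X$ have nonempty closed values, with*

$$e(T(y)\cap B,T(y'))\le K\rho(y,y')\qquad(y,y'\in Q).$$

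*Let $g:Q\to X$ be $K$-Lipschitz for $\rho$, put $d(y)=\operatorname{dist}(g(y),T(y))$, and suppose that $B_{8d(y)}(g(y))\subset B$ for all $y$. Then $T$ has a selection $\xi$ that is $60K$-Lipschitz for $\rho$ and satisfies $\|\xi(y)-g(y)\|\le7d(y)$.*

**Proof.** Points of $T(y)$ that nearly realize $d(y)$ lie in $B$, so $d$ is $2K$-Lipschitz for $\rho$. Call a dyadic cube $R$ of level $j$ *active* if $\sup_Rd\ge4Kr_j$. In that case

$$\inf\nolimits_Rd\ge2Kr_j\qquad\text{and}\qquad\sup\nolimits_Rd\le2\inf\nolimits_Rd .$$

The maximal active cubes partition $\{d>0\}$. On $\{d=0\}$ put $\xi=g$.

Fix a point $y_R$ in each dyadic cube $R$. For a maximal active cube $R$ of level $j$, choose $z_R\in T(y_R)$ with $\|z_R-g(y_R)\|\le2d(y_R)$. Then proceed down the dyadic subcubes of $R$. If $R'$ has level $i$ and $R''\subset R'$ has level $i+1$, choose $z_{R''}\in T(y_{R''})$ with $\|z_{R''}-z_{R'}\|\le2Kr_i$. This is possible because every point $z$ so constructed satisfies, for all $y\in R$,

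$$\|z-g(y)\|\le4Kr_j+2d(y_R)+Kr_j\le7d(y),$$

and hence lies in $B$.

For $y\in R$, let $\xi(y)$ be the limit of $z_{R'}$ as $R'$ shrinks to $y$. If $R'\ni y$ has level $i$, then $\|\xi(y)-z_{R'}\|\le4Kr_i$ and $\operatorname{dist}(z_{R'},T(y))\le Kr_i$. So $\xi(y)\in T(y)$, $\|\xi(y)-g(y)\|\le7d(y)$, and $\xi$ is $8K$-Lipschitz on $R$.

If $y\neq y'$ do not lie in a common maximal active cube, the smallest dyadic cube containing both is not active. Then $d(y),d(y')\le4K\rho(y,y')$, and $\|\xi(y)-\xi(y')\|\le(28+1+28)K\rho(y,y')$. □

**Theorem 3.1** *Assume (H), with $Y=\mathbb R^m$. There are $\sigma,b,\gamma,\Lambda>0$ such that, for every $x_0\in B_\sigma(x^*)$, there exist measurable maps $x,x_1,x_2,\ldots$ from $Q=[-b,b)^m$ to $X$ with the following properties.*

1. *For every $y\in Q$, the sequence $x_0,x_1(y),x_2(y),\ldots$ satisfies (4), converges to the solution $x(y)$ of (2), and obeys the cubic estimate (5).*

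2. *For all $k\ge1$ and $0<t\le b$,*

$$\max\{\mu_Q(x_k,t),\ \mu_Q(x,t)\}\le2m\Lambda\,t\log_2(8b/t).$$

**Proof.** Put $P_u=[A(\cdot,u)+G(\cdot)]^{-1}$. By [11, Proposition 2.1] (see also [10, Theorem 5G.3]), hypothesis (H) provides $r,s,M>0$ such that

$$e\big(P_u(y)\cap B_r(x^*),P_u(y')\big)\le M\|y-y'\|\qquad\big(u\in B_r(x^*),\ y,y'\in B_s(0)\big). \tag{13}$$

We may assume that $(f+G)^{-1}$ satisfies (3) with the same constants. Put $\Lambda=3600M$ and $\gamma=7ML/6$. Decrease $r$ so that $\nabla^2f$ is $L$-Lipschitz on $B=B_r(x^*)$ and $5Lr^2\Lambda\le1$. Choose $\sigma$ and $b$ with

$$3\sigma\le r,\qquad12ML\sigma^2\le1,\qquad3L\sigma^3\le s,\qquad8Mb\le\sigma,\qquad3b\le s .$$

Let $u,u'\in B$ and $h=\|u-u'\|$. The quadratic polynomial $A(\cdot,u')-A(\cdot,u)$ has value, first derivative and second derivative at $u'$ bounded by $Lh^3/6$, $Lh^2/2$ and $Lh$. Hence

$$\|A(z,u')-A(z,u)\|\le5Lr^2\|u-u'\|\qquad(z\in B). \tag{14}$$

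First apply Lemma 3.1 with $T=(f+G)^{-1}$, $g\equiv x^*$ and $K=M$. Here $d(y)\le Mb$. We obtain a selection $x$ that is $60M$-Lipschitz for $\rho$, with $\|x(y)-x^*\|\le\sigma$.

Suppose now that $x_k$ is $\Lambda$-Lipschitz for $\rho$ and that $\|x_k(y)-x(y)\|\le2\sigma$ on $Q$. This holds for the constant map $x_0$, and it implies $x_k(y)\in B$. Put $T(y)=P_{x_k(y)}(y)$, which is a closed set. If $z\in T(y)\cap B$, then $z\in P_{x_k(y')}(y'')$, where

$$y''=y+A(z,x_k(y'))-A(z,x_k(y)).$$

By (14), $\|y''-y\|\le\rho(y,y')$, so $\|y''\|\le3b\le s$. Then (13) gives $\operatorname{dist}(z,T(y'))\le2M\rho(y,y')$.

Since $x(y)$ solves (2),

$$x(y)\in P_{x_k(y)}\big(y+A(x(y),x_k(y))-f(x(y))\big).$$

The argument has norm at most $b+\frac L6(2\sigma)^3\le s$. Using (13) again, we get

$$d(y):=\operatorname{dist}(x(y),T(y))\le\frac{ML}6\|x_k(y)-x(y)\|^3\le\frac\sigma8 .$$

Thus Lemma 3.1 applies with $g=x$ and $K=60M$. It gives a selection $x_{k+1}$ of $T$ that is $\Lambda$-Lipschitz for $\rho$ and satisfies

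$$\|x_{k+1}(y)-x(y)\|\le\gamma\|x_k(y)-x(y)\|^3\le\tfrac12\|x_k(y)-x(y)\| .$$

This completes the induction and proves assertion 1.

The points $y\in Q\cap(Q-te_i)$ for which $y$ and $y+te_i$ lie in different cubes of level $j$ occupy at most a fraction $\min\{1,t/r_j\}$ of $Q$. If $j$ is the first such level, then $\rho(y,y+te_i)=2r_j$. Therefore

$$\frac1{|Q|}\int_{Q\cap(Q-te_i)}\rho(y,y+te_i)\,dy\le2\sum_{j\ge1}\min\{r_j,t\}\le2t\log_2(8b/t).$$

Since $x$ and all the $x_k$ are $\Lambda$-Lipschitz for $\rho$, summing over $i$ gives assertion 2. □

Like the theorem of [11] that it strengthens for finite-dimensional $Y$, Theorem 3.1 asserts that suitable iterates exist and does not address the cost of finding them. By Theorem 2.1, its rate cannot be replaced by $o(t\log(1/t))$ under hypothesis (H), however small the attraction region is taken.
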